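# How robust is least absolute deviation estimation for AR(1) processes with roots close to unity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error probabilities of the least absolute deviation (LAD) and least squares estimators in an AR(1) process with $n(\rho-1)$ bounded, when a fraction $p\ge 2/n$ of the innovations comes from an arbitrary law. At confidence level $1-\delta$, the LAD error has exact order $n^{-1}\log(1/\delta)+p\sqrt{n^{-1}\log(1/\delta)}$ and the least squares error has exact order $1/(n\delta)$. Both formulas hold down to $\delta$ of order $1/n$ and no further. The value $p=1$ is allowed, so every i.i.d. noise is covered. At a fixed high confidence level, LAD is thus the more robust estimator up to about $\sqrt n$ outliers, and least squares is the more robust one beyond that. We also find the limit laws of the LAD estimator when the mean and the median of the noise differ.

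## 1. Introduction

Let the observations follow the recursion
$$y_i=\rho y_{i-1}+\epsilon_i,\qquad 1\le i\le n,$$
with independent and identically distributed (i.i.d.) innovations and a root $\rho$ within $O(1/n)$ of unity. For centered noise of finite variance, the ordinary least squares (OLS) estimator converges at rate $n$; see Chan and Wei (1987) and Phillips (1987). The usual robust alternative is the least absolute deviation (LAD) estimator. Its unit root theory is due to Knight (1989) for infinite variance and to Herce (1996) for finite variance. Rothenberg and Stock (1997) treated non-Gaussian quasi-likelihoods near unity.

Ma, Sang and Yang (2023) obtained the limit laws of the LAD estimator when $n(\rho_n-1)\to\gamma$, under three kinds of initial condition. Their noise has both mean zero and median zero. The same double centering is imposed in the extensions by Wu, Wu and Xiao (2024) and Bykhovskaya and Duffy (2025). Ma, Sang and Yang also ran experiments with 5% outliers and concluded that LAD is more robust than OLS. Outliers generally destroy the double centering, so these limit theorems do not cover such experiments.

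We ask whether that conclusion holds for every contamination of the innovations, and at which confidence levels. We answer with matching upper and lower bounds over the neighborhoods of Huber (1964). In the worst case, the OLS error has a polynomial tail, but its scale stays $1/n$ whatever the noise. The LAD error has an exponential tail, but contaminating a fraction $p$ of the innovations adds $p/\sqrt n$ to its scale.

The closest asymptotic work is that of Thompson (2004), who showed that non-Gaussian point-optimal unit root tests can behave very badly under an unknown asymmetric error law. The danger of asymmetry for a fixed law is therefore known. Finite-sample bounds for OLS under Gaussian or sub-Gaussian noise were given by Simchowitz *et al.* (2018) and González and Rojas (2019). Recent work on system identification allows heavy tails or corruptions; see Kim and Lavaei (2026), Ruwanpathirana and Tyagi (2026), and Yang and Shin (2026). We know of no earlier bound for LAD near unity that is uniform over the noise law, nor of a determination of its dependence on $p$ and on the confidence level.

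Section 2 states the results, Section 3 gives two examples, and Section 4 concludes. The theorems are proved in Section 5 and the lemmas in the Appendix.

We write $\to_d$ for weak convergence, $\mathscr N$ for a standard normal variable and $[x]$ for the integer part of $x$. We put ${\rm sign}(0)=0$ and $0/0=0$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the number $\Gamma$ and the law $F_0$ introduced below. The relation $a\asymp b$ means $cb\le a\le Cb$.

## 2. Main results

The model is
$$y_i=\rho y_{i-1}+\epsilon_i,\qquad 1\le i\le n,\qquad n|\rho-1|\le\Gamma, \tag{2.1}$$
where $\Gamma$ is fixed and the $\epsilon_i$ are i.i.d. with distribution function $F$. Let $\hat\rho_{\rm LAD}$ be any measurable minimizer of $\sum_{i=1}^n|y_i-ry_{i-1}|$ over $r\in\mathbb R$, and let $\hat\rho_{\rm OLS}$ minimize the sum of squares. If $y_0=\dots=y_{n-1}=0$, we set both estimators equal to one.

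### 2.1. The case of contaminated noise

Fix a reference law $F_0$ with the following properties:

- (i) $F_0$ has mean zero and finite variance;
- (ii) $F_0$ has median zero and a bounded density $f$ that is continuous and positive at zero.

For $0\le p\le1$, let $\mathcal H(p)$ consist of all laws $(1-p)F_0+pH$, where $H$ is an arbitrary probability distribution. Define
$$P_{\rm LAD}(t)=\sup_{F\in\mathcal H(p),\ y_0\in\mathbb R}\mathbb P\big(|\hat\rho_{\rm LAD}-\rho|>t\big),$$
and define $P_{\rm OLS}(t)$ in the same way. The supremum is taken for each $n$, so the outliers may grow with the sample size. By conditioning, the upper bounds below also apply to any random $y_0$ independent of $\epsilon_1,\dots,\epsilon_n$.

**Theorem 2.1 (The LAD estimator).** *For model (2.1), let $n\ge C$, $2/n\le p\le 1$ and $0<t\le1/2$. Put*
$$I=n\min\{t,\ t^2/p^2\}.$$
*Then*
$$c\Big(e^{-CI}+\frac1n\Big)\le P_{\rm LAD}(t)\le C\Big(e^{-cI}+\frac1n\Big). \tag{2.2}$$
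*The upper bound does not require (i), and it holds for all $0\le p\le1$, with $I=nt$ when $p=0$.*

**Theorem 2.2 (The OLS estimator).** *For model (2.1), let $n\ge C$, $2/n\le p\le 1$ and $0<t\le1/2$. Then*
$$P_{\rm OLS}(t)\asymp\min\Big\{1,\frac1{nt}\Big\}. \tag{2.3}$$

Let $r_{\rm LAD}(\delta)=\inf\{t:P_{\rm LAD}(t)\le\delta\}$ be the accuracy that can be guaranteed at confidence level $1-\delta$, and define $r_{\rm OLS}(\delta)$ likewise. Inverting (2.2) and (2.3) gives the comparison we are after.

**Corollary 2.1.** *For $2/n\le p\le1$ and $C/n\le\delta\le c$,*
$$r_{\rm LAD}(\delta)\asymp\frac{\log(1/\delta)}n+p\sqrt{\frac{\log(1/\delta)}n},\qquad r_{\rm OLS}(\delta)\asymp\frac1{n\delta}.$$
*For $n\ge C$ and $\delta<c/n$, both quantities are at least $1/2$.*

**Remark 2.1.** Up to constants, LAD has the better guarantee exactly when
$$p\le\frac1{\delta\sqrt{n\log(1/\delta)}}.$$
For fixed $\delta$, the ratio $r_{\rm LAD}/r_{\rm OLS}$ diverges as soon as $p\sqrt n\to\infty$. In particular, it diverges for every fixed positive fraction of outliers.

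**Remark 2.2.** The two endpoints are of separate interest. For $p=1$ we obtain
$$\mathbb P\big(|\hat\rho_{\rm LAD}-\rho|>t\big)\le C\big(e^{-cnt^2}+n^{-1}\big)$$
for every i.i.d. noise, with constants depending only on $\Gamma$. No moment, centering or density is needed. For $p=0$ we obtain $n(\hat\rho_{\rm LAD}-\rho)=O_p(1)$ under (ii) alone, with no condition on moments or domains of attraction.

**Remark 2.3.** Only the asymmetry of the outliers slows LAD down. If $p\le1/2$ and $H$ has median zero, the upper bound in (2.2) holds with $I=nt$; see the proof of Lemma 5.1. This restriction does not help OLS, because the lower bound in (2.3) is proved with such laws $H$.

### 2.2. The case of a fixed law with nonzero median

The slow rate of LAD requires neither large outliers nor a law that changes with $n$. In this subsection $F$ is fixed, continuous, and strictly increasing on $\{0<F<1\}$, and $0<F(0)<1$. Let $m$ be its median and put $g=1-2F$. The initial value is independent of $\epsilon_1,\dots,\epsilon_n$. Write
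$$T_n=\Big(\sum_{i=1}^ny_{i-1}^2\Big)^{1/2}(\hat\rho_{\rm LAD}-\rho_n).$$

**Theorem 2.3.** *For model (2.1) with $\rho=\rho_n$, suppose that $y_{[n\cdot]}/d_n\to_dX$ in $D[0,1]$ for constants $d_n>0$, and that $\int_0^1|X(s)|\,{\rm d}s>0$ almost surely. Then the equation*
$$\int_0^1X(s)\,g\big(uX(s)\big)\,{\rm d}s=0 \tag{2.4}$$
*has a unique root $u=U$, and*
$$d_n(\hat\rho_{\rm LAD}-\rho_n)\to_dU,\qquad \frac{T_n}{\sqrt n}\to_dU\Big(\int_0^1X^2(s)\,{\rm d}s\Big)^{1/2}.$$
*Moreover, $U$ has the sign of $m\int_0^1X(s)\,{\rm d}s$.*

We apply this to the three settings of Ma, Sang and Yang (2023).

**Corollary 2.2.** *Suppose that $F$ has mean zero, finite variance $\sigma^2$ and median $m\ne0$.*

*(1) Let $y_0=0$ and $n(\rho_n-1)\to\gamma$. Then $\sqrt n(\hat\rho_{\rm LAD}-\rho_n)\to_dU$, where $U\neq0$ almost surely. Here $U$ solves (2.4) with $X(s)=\sigma\int_0^se^{\gamma(s-v)}\,{\rm d}W(v)$ and $W$ a standard Brownian motion.*

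*(2) Let $n(\rho_n-1)\to0$, and assume one of the following:*

- *$0<\rho_n<1$, $y_0=\sum_{j\ge0}\rho_n^j\epsilon_{-j}$ and $d_n=(1-\rho_n^2)^{-1/2}$;*
- *$\rho_n>1$, $y_0=\sum_{j=0}^{\kappa_n}\rho_n^j\epsilon_{-j}$ and $d_n=\sqrt{\kappa_n}$, where $\kappa_n/n\to\infty$ and $\kappa_n(\rho_n-1)\to0$.*

*Then*
$$d_n(\hat\rho_{\rm LAD}-\rho_n)\to_d\frac m{\sigma\mathscr N},\qquad \frac{T_n}{\sqrt n}\to_dm\,{\rm sign}(\mathscr N).$$

**Remark 2.4.** Each rate is slower by the factor $\sqrt n$ than its counterpart for $m=0$. In part (2), the Cauchy limit of Ma, Sang and Yang becomes a reciprocal normal law, and their normal limit becomes a two-point law. By part (1), a one-sided test based on $n(\hat\rho_{\rm LAD}-1)$ with a fixed critical value rejects with limiting probability $1/2$ for every $\gamma$. This is a failure of the kind described by Thompson (2004).

## 3. Examples

The numbers below are computed from Theorem 2.3. We have run no new simulations.

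**One-sided outliers.** Table 2 of Ma, Sang and Yang (2023) adds $10$ at 5% of the time points while the data are generated. We read this as contamination of the standard normal innovations, so that $p=0.05$ and $H$ is the law of $10+\mathscr N$. The noise then has mean $1/2$. If $n(\rho_n-1)\to\gamma\neq0$ and $y_0=o_p(n)$, Theorem 2.3 applies with $d_n=n$ and $X(s)=(e^{\gamma s}-1)/(2\gamma)$. Also $n(\hat\rho_{\rm OLS}-\rho_n)$ tends to $\frac12\int X/\int X^2$ in probability.

Their row with $n=500$ and $\rho_n=1-5n^{-1.3}$ corresponds to $\gamma\approx-0.775$. There $n$ times the error is as follows.

| | Limit | Reported |
|---|---|---|
| LAD | 0.27 | 0.3 |
| OLS | 2.02 | 2.0 |

On this reading, LAD keeps the rate $n$ because the outliers create a trend. Now move one outlier in ten from $10$ to $-90$. The mean returns to zero while the median stays positive. By Corollary 2.2(1), with $y_0=0$ the LAD error has exact order $n^{-1/2}$, whereas the OLS error is $O_p(n^{-1})$.

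**Skewed stable noise.** Let $\rho=1$ and $y_0=0$, and let $F$ be stable with index $1<\alpha<2$ and mean zero. If $F$ is symmetric, LAD converges at rate $n^{1/2+1/\alpha}$ (Knight, 1989), which is faster than $n$. If $F$ has any nonzero skewness, then $F(0)\neq1/2$ (Zolotarev, 1986). Theorem 2.3, with $X$ the stable Lévy process, then gives the exact rate $n^{1/\alpha}$. This is slower than the rate of OLS.

## 4. Concluding remarks

Near a unit root, the two estimators resist different kinds of contamination. LAD withstands rare large shocks, which give the OLS error a polynomial tail. OLS withstands frequent asymmetric shocks, which reduce the rate of LAD to $\sqrt n$. Corollary 2.1 gives the exact order of both effects.

Our results concern these two estimators, fitted without an intercept, and are not minimax statements. The constants have not been optimized. For a fixed regular law, an intercept restores the rate $n$ (Koenker and Xiao, 2004), but we have not proved a uniform bound in that case. Outliers added to the observations after the recursion has run are not covered either.

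## 5. Proof of main results

The main difficulty is that an arbitrary noise law provides no normalization and no limit process. We truncate at a high quantile and use a truncated second moment as the scale, in the spirit of Pruitt (1981). We then condition on the innovations above the truncation level. This essentially determines the height of any very high peak of the path, so an exponential supermartingale, as in de la Peña (1999), can be tuned to that height. A peak lasting $h$ steps misleads LAD with conditional probability $O(e^{-ch})$, and it occurs with probability $O(h^3/n)$. Summing over $h$ gives the term $1/n$ with no logarithmic loss.

Blocks are used to bound the size of the path from below, as in Simchowitz *et al.* (2018). For OLS we use permutation moments of serial correlations, an idea that goes back to Wald and Wolfowitz (1943).

We may assume throughout that $n$ is large. Then $3/4\le\rho\le2$, and $\rho^j\asymp1$ for $|j|\le n$. Put
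$$S=\sum_{i=0}^{n-1}|y_i|,\qquad Q=\sum_{i=0}^{n-1}y_i^2,\qquad M=\max_{0\le i<n}|y_i|,$$
$$\Psi(u)=\sum_{i=1}^ny_{i-1}\,{\rm sign}(\epsilon_i-uy_{i-1}).$$
Since $-\Psi(u)$ is a subgradient of the LAD objective at $\rho+u$,
$$\Psi(u)>0\ \Rightarrow\ \hat\rho_{\rm LAD}-\rho\ge u,\qquad \Psi(u)<0\ \Rightarrow\ \hat\rho_{\rm LAD}-\rho\le u. \tag{5.1}$$
If $F$ is continuous and $u$ is fixed, the objective is almost surely differentiable at $\rho+u$, and both conclusions are strict. We also use
$$\epsilon_{i+1}+\dots+\epsilon_{i+\ell}=y_{i+\ell}-y_i-(\rho-1)\sum_{j=i}^{i+\ell-1}y_j. \tag{5.2}$$

### 5.1. The case of contaminated noise

Fix $F\in\mathcal H(p)$ and $y_0$. Let $\eta=n^{-2/3}$ and $\bar p=p+\eta$. Choose $q\ge0$ such that
$$\mathbb P(|\epsilon_1|>q)\le\eta\le\mathbb P(|\epsilon_1|\ge q),$$
and call the index $i$ *large* if $|\epsilon_i|>q$. Define
$$w=\big(\mathbb E\min\{\epsilon_1^2,q^2\}\big)^{1/2},\qquad \bar g(x)=\mathbb E\big({\rm sign}(\epsilon_1-x)\,\big|\,|\epsilon_1|\le q\big).$$
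Since $w^2\ge\eta q^2$, we have $q\le wn^{1/3}$. The next four lemmas are proved in the Appendix. None of them uses (i).

**Lemma 5.1.** *For all real $x$,*
$$x\bar g(x)\le C\bar p^2w-\frac{cx^2}{\max\{w,|x|\}}.$$

**Lemma 5.2.** *There is a constant $c_0>0$ such that, for every integer $\ell$ with $16n^{2/3}\le\ell\le n/4$,*
$$\mathbb P\big(S<c_0nw\sqrt\ell\big)\le e^{-cn/\ell}.$$

**Lemma 5.3.** *With probability at least $1-C/n$,*
$$\sum_{i\ \rm large}|y_{i-1}|\le200M+2n^{-3/5}S.$$

**Lemma 5.4.** *For every integer $1\le h\le n^{1/4}$,*
$$\mathbb P\big(M>q\sqrt n,\ \ \#\{0\le i<n:|y_i|>M/6\}\le h\big)\le Ch^3/n.$$

**Proof of Theorem 2.1, upper bound.** Let $A\ge1$ be a large constant, to be fixed in Step 1. The bound is trivial for bounded $I$, and the error probability decreases in $t$. We may therefore assume
$$8A+\Gamma\le I\le\log^2n.$$
Then $t>\Gamma/n$, so no error exceeding $t$ occurs when $S=0$. By (5.1), it suffices to bound the probability of $\{\Psi(t)\ge0,\ S>0\}$. The event $\{-\Psi(-t)\ge0,\ S>0\}$ is treated identically, because the right side in Lemma 5.1 is even in $x$.

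*Step 1: the score has a negative drift.* Put $\ell=\lceil An/I\rceil$, which lies in the range of Lemma 5.2. Since $t\ge1/n\ge\eta^2$,
$$\ell t^2\ge A\max\{t,p^2\}\ge A\bar p^2/4. \tag{5.3}$$
Let $\Omega_1$ be the event that $S\ge c_0nw\sqrt\ell$ and that the inequality of Lemma 5.3 holds. Define
$$D=\sum_{i=0}^{n-1}\frac{y_i^2}{\max\{w/t,|y_i|\}},\qquad a=\frac{c_0t\sqrt\ell}2 .$$
The indices with $|y_i|\ge S/(2n)$ carry at least half of $S$. Hence, on $\Omega_1$,
$$D\ge\frac S2\min\{1,a\}\ge\frac{nw}t\min\{a,a^2\}. \tag{5.4}$$
This is also true when $w=0$, for then $D=S$. Lemma 5.1 gives
$$\sum_{i=1}^ny_{i-1}\bar g(ty_{i-1})\le C\bar p^2\,\frac{nw}t-cD. \tag{5.5}$$
By (5.3) and $\bar p\le2$, we have $\min\{a,a^2\}\ge c_0\sqrt A\,\bar p^2/8$ once $c_0\sqrt A\ge4$. So we can fix $A$ such that the right side of (5.5) is at most $-2c_1D$ on $\Omega_1$, for a constant $c_1>0$. With this choice, $\mathbb P(\Omega_1^c)\le e^{-cI}+C/n$.

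Now put
$$N=\sum_{i\ \rm not\ large}y_{i-1}\big({\rm sign}(\epsilon_i-ty_{i-1})-\bar g(ty_{i-1})\big).$$
Then
$$\Psi(t)\le N+\sum_{i=1}^ny_{i-1}\bar g(ty_{i-1})+2\sum_{i\ \rm large}|y_{i-1}|.$$
By (5.3), $a\ge cn^{-1/2}$. Thus (5.4) gives $4n^{-3/5}S\le c_1D$ on $\Omega_1$ for large $n$. Consequently
$$\Psi(t)\le N-c_1D+400M\qquad\text{on }\Omega_1. \tag{5.6}$$

*Step 2: conditioning on the large innovations.* Let $\mathcal G$ be the $\sigma$-field generated by the large indices and the corresponding innovations. Given $\mathcal G$, the other innovations are i.i.d. with the law of $\epsilon_1$ conditioned on $|\epsilon_1|\le q$. Hoeffding's lemma, applied term by term, yields
$$\mathbb E\big(\exp\{\theta N-\theta^2Q/2\}\,\big|\,\mathcal G\big)\le1 \tag{5.7}$$
for every $\mathcal G$-measurable $\theta$.

Let $z_i$ be the mean of the conditional law of $y_i$ given $\mathcal G$, and put
$$M_z=\max_{0\le i<n}|z_i|,\qquad L=w\max\{1/t,\ n^{7/8}\},\qquad \Lambda=2\max\{L,M_z\}.$$
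Given $\mathcal G$, the sequence $\rho^{-i}(y_i-z_i)$ is a martingale with increments bounded by $Cq$. If $q>0$, then $L^2/(nq^2)\ge n^{1/12}$. If $q=0$, then $y_i=z_i$. By Hoeffding's maximal inequality, the event $\Omega_2=\{\max_{i<n}|y_i-z_i|\le L/100\}$ therefore satisfies
$$\mathbb P(\Omega_2^c)\le2\exp(-cn^{1/12}). \tag{5.8}$$

Let $E=\{\Psi(t)\ge0,\ S>0\}\cap\Omega_1\cap\Omega_2$. On $E$ we have $\Lambda\ge\max\{M,w/t\}>0$, and so $D\ge Q/\Lambda$. By (5.6), $N\ge c_1Q/\Lambda-400\Lambda$ on $E$. Take $\theta=c_1/\Lambda$ in (5.7), on $\{\Lambda>0\}$. Markov's inequality then gives, for every $\mathcal G$-measurable $k\ge0$,
$$\mathbb P\big(E,\ Q\ge k\Lambda^2\,\big|\,\mathcal G\big)\le\exp\{400c_1-c_1^2k/2\}. \tag{5.9}$$

*Step 3: paths without a high peak.* On $E\cap\{M_z\le L\}$ we have $\Lambda=2L>0$ and $Q\ge S^2/n\ge c_0^2nw^2\ell$. Therefore
$$\frac Q{\Lambda^2}\ge cn\ell\min\{t^2,n^{-7/4}\}\ge c\min\{nt,\ n^{1/4}/I\}\ge cI.$$
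By (5.9), $\mathbb P(E,\ M_z\le L)\le Ce^{-cI}$.

*Step 4: paths with a high peak.* Let $\nu=\#\{0\le i<n:|z_i|\ge M_z/8\}$, which is $\mathcal G$-measurable. On $\Omega_2\cap\{M_z>L\}$ the following hold.

- Every index counted by $\nu$ has $|y_i|\ge M_z/10=\Lambda/20$. Hence $Q\ge\nu\Lambda^2/400$.
- We have $M\ge0.99M_z>0.99L\ge q\sqrt n$.
- Every index with $|y_i|>M/6$ is counted by $\nu$.

The last two facts, Lemma 5.4 and (5.8) give $\mathbb P(M_z>L,\ \nu\le h)\le Ch^3/n$ for $1\le h\le n^{1/4}$. The first fact and (5.9) then give
$$\mathbb P(E,\ M_z>L)\le C\,\mathbb E\big(e^{-c\nu};\,M_z>L\big)\le\frac Cn\sum_{h\ge1}h^3e^{-ch}+Ce^{-cn^{1/4}}\le\frac Cn.$$
Adding the bound of Step 3 and the probabilities of $\Omega_1^c$ and $\Omega_2^c$ completes the proof. ∎

**Proof of Theorem 2.1, lower bound.** It suffices to obtain the two terms separately.

*The term $1/n$.* Take $y_0=0$. Let each innovation equal $B$ or $-\rho B$ with probability $1/n$ each, and otherwise be drawn from $F_0$. This law belongs to $\mathcal H(p)$. With probability
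$$(n-1)n^{-2}(1-2/n)^{n-2}\ge c/n,$$
the only contaminated draws are $\epsilon_i=B$ and $\epsilon_{i+1}=-\rho B$ for some $i<n$. On this event only $y_i$ depends on $B$. As $B\to\infty$, the LAD estimator eventually equals $y_{i+1}/y_i$, which tends to zero. The OLS estimator tends to zero too. Since $\rho\ge3/4$,
$$P_{\rm LAD}(t)\ge c/n,\qquad P_{\rm OLS}(t)\ge c/n\qquad(0<t\le1/2). \tag{5.10}$$

*The term $e^{-CI}$.* By (5.10) and monotonicity in $t$, we may assume $1\le I\le\log n$. Let $H$ be the law of one minus a standard exponential variable. Then $F=(1-p)F_0+pH$ has mean zero and a density bounded by a constant $K$. With $g=1-2F$ and $b=g(0)$, we have $b=p(1-2/e)\ge p/4$.

We choose a large constant $A$ first and a small constant $\theta$ afterwards. Put $\ell=[\theta n/I]$ and $y_0=A\sqrt\ell$. Divide $\{1,\dots,n\}$ into at most $2I/\theta$ consecutive blocks with lengths in $[\ell,2\ell]$. For a given block, let $E_\pm$ be the event that, within the block,

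- all partial sums of the innovations lie in $[-\sqrt\ell/4,\sqrt\ell/4]$;
- $\pm\sum\epsilon_i\ge\sqrt\ell/8$;
- $\sum({\rm sign}(\epsilon_i)-b)\ge\sqrt\ell$.

The covariance matrix of $(\epsilon_1,{\rm sign}(\epsilon_1))$ is continuous in $p$ and nonsingular for every $p\in[0,1]$, and the Lindeberg condition holds uniformly in $p$. Apply the bivariate invariance principle along subsequences on which $p$ and the ratio of the block length to $\ell$ converge. Since Wiener measure has full support, $\mathbb P(E_\pm)\ge\kappa$ for all large $\ell$, where $\kappa>0$ depends only on $F_0$.

Suppose that the path enters a block within $\sqrt\ell/2$ of $A\sqrt\ell$. Choose the sign in $E_\pm$ that points toward $A\sqrt\ell$. While the path stays in the tube $|y-A\sqrt\ell|\le\sqrt\ell$, the last term in (5.2) has absolute value at most $2\theta\Gamma(A+1)\sqrt\ell\le\sqrt\ell/8$. By induction, on $E_\pm$ the path stays in the tube and ends the block within $\sqrt\ell/2$ of $A\sqrt\ell$.

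Put $\xi_i=y_{i-1}{\rm sign}(\epsilon_i-ty_{i-1})-A\sqrt\ell\,{\rm sign}(\epsilon_i)$. The block contributes to $\Psi(t)$ the amount
$$A\sqrt\ell\sum\big({\rm sign}(\epsilon_i)-b\big)+\sum y_{i-1}g(ty_{i-1})+\sum\big(\xi_i-\mathbb E(\xi_i\mid\epsilon_1,\dots,\epsilon_{i-1})\big). \tag{5.11}$$
On $E_\pm$ the first term is at least $A\ell$.

In the tube, $yg(ty)\ge y(b-2Kty)$. If $p^2\ge t$, then $t\sqrt\ell\le p\sqrt\theta$, so the second term is nonnegative for small $\theta$. If $p^2<t$, then $t\ell\le\theta$, so the second term is at least $-4K(A+1)^2\theta\ell\ge-\ell$.

In both cases $t\sqrt\ell\le\sqrt\theta$. In the tube, the conditional second moment of $\xi_i$ is therefore at most
$$2\ell+8A^2(A+1)K\sqrt\theta\,\ell\le3\ell.$$
The third term, stopped when the path leaves the tube, has variance at most $6\ell^2$. It exceeds $-(A-1)\ell$ except with probability $6/(A-1)^2$, which is at most $\kappa/2$ for large $A$.

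Hence, with conditional probability at least $\kappa/2$, the amount (5.11) is positive and the block ends within $\sqrt\ell/2$ of $A\sqrt\ell$. Iterating over the blocks gives $\mathbb P(\Psi(t)>0)\ge(\kappa/2)^{2I/\theta}$. The strict form of (5.1) completes the proof. ∎

**Proof of Theorem 2.2.** *Upper bound.* Let $F$ and $y_0$ be arbitrary. It suffices to show that, for integers $1\le h\le n/4$,
$$\mathbb P\big(|\hat\rho_{\rm OLS}-\rho|>C/h\big)\le Ch/n. \tag{5.12}$$
Indeed, we then take $h=\lceil C/t\rceil$, and the claim is trivial if this exceeds $n/4$.

Condition on the unordered sample of innovations, and write $\mathbb E'$ for expectation over their uniformly random order. Let $\bar\epsilon$ be their average, and put
$$a_i=\epsilon_i-\bar\epsilon,\qquad V=\sum_{i=1}^na_i^2,\qquad V_h=hV+nh^2\bar\epsilon^2.$$
Let $Z_i=\epsilon_{i+1}+\dots+\epsilon_{i+h}$, with indices read modulo $n$. Then
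$$\sum_{i=0}^{n-1}Z_i^2=V_h+hR,\qquad R=\sum_{i\ne j}k_{ij}a_ia_j.$$
Here $k_{ij}=(1-d(i,j)/h)_+$, where $d$ is cyclic distance. Thus $0\le k_{ij}\le1$ and $\sum_{j\neq i}k_{ij}\le h$.

Since $\sum a_i=0$, the sums over distinct indices satisfy
$$\sum a_i^2a_j^2\le V^2,\qquad \Big|\sum a_i^2a_ja_k\Big|=\Big|2\sum a_i^4-V^2\Big|\le V^2,\qquad \sum a_ia_ja_ka_l=-3\sum a_i^2a_ja_k.$$
Expand $R^2$ according to the number of shared indices. This gives
$$\mathbb E'R^2\le CV^2\Big(\frac{nh}{n^2}+\frac{nh^2}{n^3}+\frac{n^2h^2}{n^4}\Big)\le\frac{ChV^2}n.$$

A sum of $j\le h$ distinct innovations has conditional second moment at most $jV/n+j^2\bar\epsilon^2\le V_h/n$. So the boundary term
$$R_0=\sum_{i=n-h}^{n-1}Z_i^2+\sum_{j=1}^h(\epsilon_1+\dots+\epsilon_j)^2+\sum_{j=1}^h(\epsilon_{n-j+1}+\dots+\epsilon_n)^2$$
satisfies $\mathbb E'R_0\le3hV_h/n$. Outside an event of probability at most $Ch/n$, we thus have $|R|\le V/2$ and $R_0\le V_h/4$. In that case (5.2) and Minkowski's inequality give
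$$\frac{V_h}4\le\sum_{i=0}^{n-h-1}Z_i^2\le(2+\Gamma)^2Q.$$
It follows that $h\sum\epsilon_i^2\le V_h\le CQ$ and $R_0\le CQ$.

For $1\le j\le h$, identity (5.2) also gives
$$|y_n|\le|y_{n-j}|+\frac\Gamma n\sqrt{hQ}+|\epsilon_{n-j+1}+\dots+\epsilon_n|.$$
Squaring and summing over $j$ yields $hy_n^2\le CQ$. In the same way $hy_0^2\le CQ$. Finally, squaring (2.1) and summing gives
$$2\rho Q(\hat\rho_{\rm OLS}-\rho)=y_n^2-y_0^2+(1-\rho^2)Q-\sum_{i=1}^n\epsilon_i^2.$$
So $|\hat\rho_{\rm OLS}-\rho|\le C/h$ when $Q>0$. When $Q=0$ this holds by our convention. This proves (5.12).

*Lower bound.* Take $y_0=B$. Let each innovation equal $B$ or $-B$ with probability $1/n$ each, and otherwise be drawn from $F_0$. For $1\le j\le n$, consider the event that the only contaminated draw is $\epsilon_j=-B$. These events are disjoint, and each has probability at least $c/n$.

On the $j$th event, as $B\to\infty$, the ratio $y_i/B$ tends to $\rho^i$ for $i<j$ and to $\rho^{i-j}(\rho^j-1)$ for $i\ge j$. Hence
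$$B^{-2}\sum_{i=1}^ny_{i-1}\epsilon_i\to-\rho^{j-1},\qquad \lim B^{-2}Q\le Cj+Cn(j/n)^2\le Cj.$$
The limiting error is therefore at least $c_2/j$ in absolute value, for a constant $c_2>0$. For $t<c_2$, sum over the indices $j\le n$ with $j<c_2/t$. For $t\ge c_2$, use (5.10). ∎

### 5.2. The case of a fixed law with nonzero median

**Proof of Theorem 2.3.** For $x\in D[0,1]$, put $\psi_x(u)=\int_0^1x(s)g(ux(s))\,{\rm d}s$. This function is continuous and nonincreasing in $u$, with limits $\mp\int|x|$ as $u\to\pm\infty$. It therefore has a root when $\int|x|>0$.

Suppose that $u<u'$ are both roots. Then $F(ux(s))=F(u'x(s))$ for almost every $s$. Where $x(s)\ne0$, this common value must be $0$ or $1$. Since $0<F(0)<1$, it follows that $ux(s)g(ux(s))=-|ux(s)|<0$ there. Hence $u\psi_x(u)<0$, a contradiction. The root is thus unique. Its sign is that of $\psi_x(0)=g(0)\int x$, and $g(0)$ has the sign of $m$.

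Let $X_n=y_{[n\cdot]}/d_n$ and fix $u$. The difference $\Psi(u/d_n)/(nd_n)-\psi_{X_n}(u)$ is a sum of martingale differences. Its total conditional variance is at most $n^{-1}\int X_n^2=o_p(1)$, so it tends to zero in probability. The map $x\mapsto\psi_x(u)$ is continuous on $D[0,1]$. Consequently
$$\big(X_n,\ \Psi(u/d_n)/(nd_n)\big)\to_d\big(X,\psi_X(u)\big).$$
If $\mathbb P(U=u)=0$, then $\psi_X(u)$ is almost surely nonzero, and it is negative exactly when $U<u$. By (5.1), $(X_n,d_n(\hat\rho_{\rm LAD}-\rho_n))\to_d(X,U)$. The limit of $T_n$ follows from
$$T_n/\sqrt n=\Big(\int_0^1X_n^2(s)\,{\rm d}s\Big)^{1/2}d_n(\hat\rho_{\rm LAD}-\rho_n).\qquad∎$$

**Proof of Corollary 2.2.** In part (1), Donsker's theorem and summation by parts give the path limit with $d_n=\sqrt n$. The integral of $X$ is a nondegenerate normal variable, so $U\neq0$ almost surely.

In part (2), the Lindeberg–Feller theorem gives $y_0/d_n\to_d\sigma\mathscr N$. This is part (1) of Lemmas 5.1 and 5.2 of Ma, Sang and Yang (2023), which does not use the median. Also $\rho_n^n\to1$, and Kolmogorov's inequality gives $\max_i|y_i-\rho_n^iy_0|=O_p(\sqrt n)=o_p(d_n)$. Hence $X\equiv\sigma\mathscr N$, and (2.4) becomes $U\sigma\mathscr N=m$. ∎

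## Technical appendix and proofs

**Proof of Lemma 5.1.** If $s\ge0$ and $\mathbb P(|\epsilon_1|\ge s)\ge1/4$, then $s\le q$, because $\eta<1/4$. It follows that $s\le2w$.

Let $g_0=1-2F_0$. By (ii), there are $s_0>0$ and $0<\lambda\le1/4$ such that $F_0$ gives mass at least $1/2$ to $\{|x|\ge s_0\}$ and
$$xg_0(x)\le-\frac{2\lambda x^2}{\max\{s_0,|x|\}}\qquad\text{for all }x.$$
Moreover $|\bar g-g_0|\le2\bar p$.

Suppose first that $2\bar p\le\lambda$. Then $\mathbb P(|\epsilon_1|\ge s_0)\ge1/4$, so $s_0\le2w$. Treating $|x|\le s_0$ and $|x|>s_0$ separately, we find
$$2\bar p|x|\le\frac{\bar p^2s_0}\lambda+\frac{\lambda x^2}{\max\{s_0,|x|\}}.$$
Adding the last two displays proves the claim.

Suppose next that $2\bar p>\lambda$. Choose $s\ge0$ with $\mathbb P(|\epsilon_1|>s)\le1/4\le\mathbb P(|\epsilon_1|\ge s)$. For $|x|>s$ we have $x\bar g(x)\le-|x|/2$. Hence, for all $x$,
$$x\bar g(x)\le\frac{3s}2-\frac{|x|}2\le\frac{12\bar p^2w}{\lambda^2}-\frac{|x|}2,$$
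which again proves the claim.

For Remark 2.3, suppose that $H$ has median zero and $p\le1/2$. Then $x\bar g(x)\le xg_0(x)/2+2\eta|x|$ and $s_0\le2w$. The first case, with $\lambda$ halved, gives the lemma with $\bar p=\eta$. The proof of the upper bound in Theorem 2.1 then applies with $I=nt$. ∎

**Proof of Lemma 5.2.** We may assume $w>0$. Put $r=w\sqrt\ell/4$, so that $r\ge q$, and let $Z_i=\epsilon_{i+1}+\dots+\epsilon_{i+\ell}$. We claim that
$$\mathbb P(|Z_0|>r)\ge1/100. \tag{A.1}$$
Suppose not, and let $\phi$ be the characteristic function of $\epsilon_1$. For $|\theta|\le1/r$,
$${\rm Re}\,\phi(\theta)^\ell\ge0.99\cos1-0.01>1/2.$$
On this interval the continuous logarithm of $\phi$ is therefore $\ell^{-1}$ times the principal logarithm of $\phi^\ell$. Its real part is nonpositive, so
$$|1-\phi(\theta)|\le|\log\phi(\theta)|\le\frac{\log2+\pi/3}\ell<\frac2\ell.$$
Average the real part over $0\le\theta\le1/r$ and use $1-\sin v/v\ge\min\{v^2,1\}/7$. This gives $\mathbb E\min\{\epsilon_1^2/r^2,1\}\le14/\ell$. But $r\ge q$, so the left side is at least $w^2/r^2=16/\ell$. This contradiction proves (A.1).

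Let $k=[n/\ell]-1\ge n/(2\ell)$, and let $J$ count the indices $0\le i<k\ell$ with $|Z_i|>r$. Following Hoeffding (1963), group these indices by their residue modulo $\ell$. Then $J/\ell$ is an average of $\ell$ binomial variables, each with $k$ trials and success probability at least $1/100$. By Jensen's inequality, $\mathbb Ee^{-J/\ell}\le e^{-k/200}$. Hence
$$\mathbb P(J\le k\ell/400)\le e^{-k/400}.$$
Finally, (5.2) gives $rJ\le\sum_{i<k\ell}|Z_i|\le(2+\Gamma)S$. Since $k\ell\ge n/2$, the lemma follows. ∎

**Proof of Lemma 5.3.** Say that $i\in\{1,\dots,n\}$ visits level $j\in\mathbb Z$ if $2^{j-1}<|y_{i-1}|\le2^j$. At most $n$ levels are visited. Number them in order of first visit. Whether $i$ is the $k$th visit to the $l$th level is determined before $\epsilon_i$ is drawn. Thus any $v$ prescribed visits to the $l$th level all occur and are large with probability at most $\eta^v$.

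Take $v=\lceil50+kn^{-3/5}\rceil$. For large $n$, the probability that at least $v$ of the first $k$ visits are large is at most
$$\binom kv\eta^v\le\Big(\frac{ek\eta}v\Big)^v\le(en^{-1/15})^{50}\le Cn^{-3}.$$
Sum over $k,l\le n$. With probability at least $1-C/n$, every level $j$ with $k_j$ visits has at most $50+n^{-3/5}k_j$ large visits. Over the visited levels, $\sum2^j\le4M$ and $\sum2^jk_j\le2S$. The lemma follows. ∎

**Proof of Lemma 5.4.** Let $\mathcal T$ be the set of indices of the $2h$ largest values among $|\epsilon_1|,\dots,|\epsilon_{n-1}|$, with ties broken uniformly at random. By exchangeability, $\mathcal T$ is a uniformly distributed subset of size $2h$.

Work on the event in the lemma. If $1\le i<n$ and $|\epsilon_i|\ge2M/3$, then $|y_i|$ or $|y_{i-1}|$ exceeds $M/6$, since $\rho\le2$. There are at most $2h$ such indices, so they all belong to $\mathcal T$.

Choose $\tau<n$ with $|y_\tau|=M$. If $\tau\ge h$, some $j\in[\tau-h,\tau)$ has $|y_j|\le M/6$. Apply (5.2) between $j$ and $\tau$. The indices that are not large, together with the last term in (5.2), contribute at most $hq+\Gamma hM/n\le M/6$. So the large innovations in the window $(\tau-h,\tau]$ have total absolute value at least $2M/3$. If $\tau+h<n$, the same is true of the window $(\tau,\tau+h]$.

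At least one of these windows is available. If only one is, it lies within $2h$ of an end of $\{1,\dots,n-1\}$. If an available window contains exactly one large index, that index belongs to $\mathcal T$. Hence one of the following occurs:

1. three large indices lie among $2h$ consecutive indices;
2. two large indices lie within $2h$ of the ends;
3. two elements of $\mathcal T$ are within $2h$ of each other, or one is within $2h$ of an end.

Their probabilities are at most $Cnh^2\eta^3$, $Ch^2\eta^2$ and $Ch^3/n$, respectively. Since $\eta=n^{-2/3}$, each is at most $Ch^3/n$. ∎
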